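# How Far Abandonment Can Lower the Heavy-Traffic Constant of a Tandem Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tandem queue with hybrid abandonment, jobs may leave the early stages but not the last one. Curtis, Grosof and Iravani showed that behind one $M/M/1+M$ stage, the last queue, scaled by its idleness, is asymptotically exponential. We ask how small the mean $M$ of this limit can be made with $k$ upstream stages. Without abandonment $M=1$, while deterministic arrivals would give $M=1/2$.

We assume Poisson arrivals, single exponential first-come-first-served servers, and independent patience times with an arbitrary distribution at each stage. We prove that a stable line that delivers a fraction $s$ of its jobs has
$$M\ge \frac12+\frac1{2(1+k/s)}.$$
We then construct lines that lose an arbitrarily small fraction of their jobs and have $M$ arbitrarily close to $\frac12+\frac1{2(k+1)}$. This is the constant of Erlang-$(k+1)$ arrivals, and it is therefore the exact optimum as the permitted loss tends to zero.

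If patience is exponential, with rates chosen stage by stage, the optimum is $\frac12+\Theta(1/k)$ for each fixed required fraction $s\in(0,1)$.

## 1 Introduction

Many service systems let jobs leave during preliminary stages and commit them at a final stage. A patient may drop out while waiting for a referral, a consultation or a scan, but stays once treatment is booked. Such abandonment reduces the traffic reaching the final stage. It can also make that traffic more regular, because jobs are most likely to leave when they are bunched together.

Curtis, Grosof and Iravani [1] study the case of one preliminary stage. Let $Q$ be the length of the final queue and $\varepsilon$ its probability of being idle. They prove that $\varepsilon Q$ converges to an exponential distribution, and they give a formula for its mean $M$. Since $\varepsilon$ already accounts for the lost traffic, $M$ measures regularity alone. Without abandonment, Burke's theorem [2] gives $M=1$. In the experiments of [1], $M$ is about $0.88$ on average.

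We study how far this constant can be lowered. We allow $k$ preliminary stages with exponential service, and choose their service rates and patience distributions freely. When only a vanishing fraction of jobs may be lost, the answer is exact: the final queue can be made as short, to leading order, as under Erlang-$(k+1)$ arrivals, and no shorter.

Thus arbitrarily little abandonment, spread over enough stages, removes nearly all of the heavy-traffic congestion caused by random arrivals. This holds even when all patience times are exponential, so that the line contains no timer, feedback or control. Conversely, under a fixed limit on the loss, no choice of patience distributions improves on the rate $1/k$. We do not settle whether lines with heavy losses can do better.

### 1.1 Structure

Section 2 reviews related work and identifies the ideas we borrow. Section 3 defines the model. Section 4 states the lower bound, the matching construction, and the result for exponential patience. Section 5 proves them, and Section 6 tabulates the constants.

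## 2 Prior Work

Three lines of work are relevant: heavy-traffic limits (Section 2.1), the variability of departures (Section 2.2), and lower bounds on variability (Section 2.3).

### 2.1 Heavy-Traffic Limits

Falin and Falin [3] proved the exponential limit for queues with finitely many modulating phases. Hurtado-Lange and Grosof [4] and Curtis et al. [1] allow countably many. These papers compute the constant of a given system, whereas we minimize it over a class of systems. The limit theorem that we need (Lemma 2) follows from Kingman's classical theorem by regeneration, and we claim no novelty for it.

For exponential patience we use the reflected Ornstein–Uhlenbeck approximation of Ward and Glynn [5]. We also use a solution of Poisson's equation, called the relative arrivals function by Grosof, Hong and Harchol-Balter [6].

### 2.2 Variability of Departures

Nazarathy and Weiss [7] found that the output of a balanced $M/M/1/K$ queue has asymptotic variance-to-mean ratio close to $2/3$ for large $K$. They named this the BRAVO effect. It has counterparts for critical infinite-buffer queues [8] and many-server queues [9].

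The closest work to ours is by Daley, Nazarathy and Wang [10]. They give a formula for this ratio for thinned counts in finite birth–death processes, and observe the effect numerically under reneging. Completing the square in their formula shows that the ratio is at least $1/2$ for one such station. You [11] studies the variance of the admitted work at a single station with abandonment. These results concern one station. We show how the effect can be compounded along a line, and at what rate.

### 2.3 Lower Bounds on Variability

Aldous and Shepp [12] proved that the Erlang distribution is the least variable phase-type distribution of a given order. Our lines have infinitely many states, so counting phases gives no bound.

Our lower bound applies the Cramér–Rao inequality to a change of speed. This idea comes from the kinetic uncertainty relation of Garrahan [13] and Di Terlizzi and Baiesi [14], which bounds variability in terms of the total transition rate of a Markov chain. For exponential patience that relation already gives a bound of order $s/k$. It gives no uniform bound for general patience, since approximating a deterministic patience time takes arbitrarily many transitions. We remove the cost of patience by a monotonicity argument of the kind studied by Bhattacharya and Ephremides [15].

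## 3 Model and Definitions

### 3.1 Lines with Abandonment

Jobs arrive in a Poisson process of rate $\lambda$ and visit stations $1,\dots,k$ in order. Station $i$ has one first-come-first-served server with exponential service times of rate $\mu_i$. On reaching station $i$, a job draws a patience time distributed as $\tau_i\in[0,\infty]$. It leaves the system if its wait for service would exceed that time. All service and patience times are independent.

We call these $k$ stations a *line*. Taking $\tau_i\equiv\infty$ gives a station without abandonment. We allow $k=0$, in which case the output is the Poisson process itself.

A job that abandons a station delays nobody there, so we may remove it on arrival. Let $V_i(t)$ be the remaining work at station $i$ of the jobs that will be served. A job reaching the station at time $t$ is *admitted* if its patience is at least $V_i(t-)$.

A *cycle* starts when an external arrival finds the line empty, and ends at the next such arrival. It consists of a busy period followed by an independent $\mathrm{Exp}(\lambda)$ idle period. Let $T$ be its length and $N\ge1$ the number of jobs that the line delivers during it.

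**Definition 1 (Stable line).** The line with no stations is stable and has throughput $\gamma_0=\lambda$. A line with $k$ stations is *stable* if its first $k-1$ stations form a stable line and
$$\gamma_{k-1}\,\mathbb P(\tau_k=\infty)<\mu_k .$$
Its throughput is then $\gamma=\gamma_k=\mathbb EN/\mathbb ET$, and its *delivered fraction* is $\gamma/\lambda$.

Lemma 1 shows that these expectations are finite. A line whose patience times are all finite is stable at every arrival rate.

### 3.2 The Heavy-Traffic Constant

**Definition 2 (Dispersion and constant).** For a stable line, let
$$d=\frac{\mathbb E(N-\gamma T)^2}{\mathbb EN},\qquad M=\frac{1+d}{2}.$$

The line feeds a final queue with one exponential server of rate $\mu>\gamma$ and no abandonment. Let $Q$ be its stationary length and $\varepsilon=1-\gamma/\mu$ its idleness. We hold the line fixed and let $\mu\downarrow\gamma$. Lemma 2 shows that $\varepsilon Q$ is then asymptotically exponential with mean $M$.

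The model of [1] is the case $k=1$ with exponential patience. That paper reaches heavy traffic by raising $\lambda$. Its constant $M^{(0)}$ depends only on the limiting parameters, and equals our $M$ there.

**Definition 3 (Optimal constants).** For $s\in(0,1)$, let $M_k(s)$ be the infimum of $M$ over stable lines with $k$ stations and delivered fraction at least $s$. Let $M_k^{\exp}(s)$ be the same infimum when each $\tau_i$ must be exponential, with any rate $\theta_i>0$.

## 4 Main Results

We begin with a lower bound that holds for all patience distributions.

**Theorem 1.** *Consider a stable line with $k\ge1$ stations and delivered fraction $s$.*

*(a) Its constant satisfies*
$$M\ge\frac12+\frac1{2w},\qquad\text{where}\quad w=\frac{\gamma_1+\sum_{i=1}^k\gamma_i}{\gamma_k}\le 1+\frac ks .$$

*(b) Fix any $\mu>\gamma$. Put $m=(k+1)/s$, and let $z>0$ solve $m\gamma(e^{z/m}-1)=\mu(1-e^{-z})$. Then*
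$$\liminf_{n\to\infty}\frac1n\log\mathbb P(Q\ge n)\ge -z .$$

The proof is in Section 5.3.

Jobs lost at the first station do not enter $w$. In particular, $M\ge3/4$ for every stable line with one station, whatever its loss. Part (b) gives a bound at every load. Its exponent $z$ is that of a $GI/M/1$ queue with gamma interarrival times of shape $m$ and mean $1/\gamma$.

Next we show that part (a) is sharp for every $k$ as the loss tends to zero.

**Theorem 2.** *For all $k\ge1$ and $s\in(0,1)$,*
$$\frac12+\frac1{2(1+k/s)}\;\le\; M_k(s)\;\le\;\frac12+\frac1{2(k+1)} .$$
*The upper bound needs only lines in which each $\tau_i$ takes two values, a finite constant and $\infty$. Consequently,*
$$\lim_{s\uparrow1}M_k(s)=\frac12+\frac1{2(k+1)} .$$

The proof is in Section 5.4.

The idea is that a station's output can be counted in two ways. It equals the number of infinitely patient jobs plus the number of impatient jobs admitted. It also equals the service capacity minus the capacity lost to idleness. Both corrections accrue only when the station is nearly empty, and near critical load they become proportional. Eliminating them expresses the output as a weighted average of the input and the service process. With the best weights, each station adds one to $1/d$.

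Finally, we return to the exponential patience of [1].

**Theorem 3.** *Let $d_0=1$ and $d_{i+1}=d_i(2+d_i)/(2+2d_i)$. For all $k\ge1$ and $s\in(0,1)$,*
$$\frac12+\frac1{2(1+k/s)}\;\le\; M^{\exp}_k(s)\;\le\;\frac{1+d_k}{2}.$$
*Moreover, $d_k\le 3/(k+3)$ and $kd_k\to2$. Hence $M_k^{\exp}(s)=\frac12+\Theta(1/k)$ for each fixed $s$.*

The proof is in Section 5.6.

## 5 Proofs

Lemmas 1 and 2 establish regeneration and the heavy-traffic limit. Lemma 3 is the monotonicity property behind Theorem 1. Lemma 4 adds one station to a line, and iterating it gives Theorem 2. Lemmas 5 and 6 do the same for Theorem 3.

### 5.1 Regeneration

Suppose that a new station is appended to a stable line $L$. We use the following notation for the $j$th cycle of $L$:

- $T_j$ is its length and $N_j$ its output.
- $H_j$ is the total service requirement of these $N_j$ jobs at the new station, whether or not they are admitted.
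- $H_j^\infty$ is the part of $H_j$ due to infinitely patient jobs.
- $W_j$ is the work at the new station just before the cycle ends.

Then $(W_j)$ is a Markov chain, and $\mathbb E_v$ refers to the start $W_0=v$. Let $\nu=\min\{j\ge1:W_j=0\}$. Started from $W_0=0$, the first $\nu$ cycles of $L$ form one cycle of the extended line.

If the idle period of $L$ exceeds $v+H_1$, then $W_1=0$. Hence
$$\mathbb P_v(W_1=0)\ge p(b):=e^{-\lambda b}\,\mathbb Ee^{-\lambda H_1}\qquad(v\le b). \tag{1}$$

**Lemma 1.** *In a stable line, the length of a cycle and the number of external arrivals in it have finite exponential moments of some positive order. For a stable extension, $\mathbb E_v\nu<\infty$ for every $v$.*

*Proof.* It suffices to treat the length. Indeed, a cycle has more than $n$ arrivals only if $T>n/(2\lambda)$ or at least $n$ further arrivals occur by time $n/(2\lambda)$.

We use induction, the case $k=0$ being clear. Given $W_0=v$, we have $W_1-v\le H_1$. For fixed cycle data and all large $v$, we have $W_1-v=H_1^\infty-T_1$. This limit has negative mean by stability.

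Choose $\alpha>0$ with $\mathbb Ee^{\alpha H_1}<\infty$ and $\mathbb Ee^{\alpha(H_1^\infty-T_1)}<1$. By dominated convergence, there are $r<1$ and $v_0$ such that $\mathbb E_ve^{\alpha W_1}\le re^{\alpha v}$ for $v\ge v_0$.

Put $\varphi(v)=e^{\alpha v}+b$. For $v\ge v_0$ we get $\mathbb E_v\varphi(W_1)\le\frac{r+b}{1+b}\varphi(v)$. For $v<v_0$ and $b$ large, (1) gives
$$\mathbb E_v[\varphi(W_1);W_1>0]\le e^{\alpha v_0}\mathbb Ee^{\alpha H_1}+(1-p(v_0))b\le(1-p(v_0)/2)\varphi(v).$$
Iterating shows that $\mathbb P_v(\nu>n)$ decays geometrically. Finally,
$$\mathbb P_0\Big(\sum_{j\le\nu}T_j>2n\,\mathbb ET_1\Big)\le\mathbb P_0(\nu>n)+\mathbb P\Big(\sum_{j\le n}T_j>2n\,\mathbb ET_1\Big),$$
and both terms decay geometrically in $n$. ∎

### 5.2 The Heavy-Traffic Limit

We use Kingman's theorem in the following form [16, Section X.7]. Consider random walks whose increments $\xi$ have negative means and uniformly integrable squares. Suppose that the increments converge in law to a limit with mean zero and positive variance. Then the all-time maximum, multiplied by $2|\mathbb E\xi|/\operatorname{Var}\xi$, converges in law to $\mathrm{Exp}(1)$, and its expectation converges to $1$.

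**Lemma 2.** *Fix a stable line and let $\mu\downarrow\gamma$. Then $\varepsilon Q$ converges in law to an exponential variable with mean $M$, and $\varepsilon\,\mathbb EQ\to M$. Also, $\varepsilon Q$ is asymptotically independent of the state of the line.*

*Proof.* Let $S_j$ count the potential services of the final server in cycle $j$, and put $\xi_j=N_j-S_j$. Then
$$\mathbb E\xi_j=-\varepsilon\mu\,\mathbb ET,\qquad \operatorname{Var}\xi_j\to(1+d)\gamma\,\mathbb ET .$$
So the claimed limits hold for $Q^*=\sup_{n\ge0}(\xi_1+\dots+\xi_n)$.

At cycle boundaries the queue obeys $Q_j=\max(Q_{j-1}+\xi_j,\zeta_j)$. Here $\zeta_j\in[0,N_j]$ is the value obtained by starting cycle $j$ with an empty queue. The stationary law of this recursion is that of $Q^\circ=\sup_{n\ge0}(\xi_1+\dots+\xi_n+\zeta_{n+1})$. For $0<\alpha<\gamma\,\mathbb ET$,
$$Q^*\le Q^\circ\le\sup_{n\ge0}(\xi_1+\dots+\xi_n+\alpha\varepsilon n)+\sup_{n\ge0}(N_{n+1}-\alpha\varepsilon n).$$
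For every $b>0$, the last supremum has mean at most
$$b+\sum_{n\ge0}\mathbb E(N-b-\alpha\varepsilon n)^+\le b+\mathbb EN+\frac{\mathbb E[((N-b)^+)^2]}{2\alpha\varepsilon}.$$
Its mean is therefore $o(1/\varepsilon)$. Applying Kingman's theorem to the other supremum and then letting $\alpha\downarrow0$ gives $\varepsilon\,\mathbb E(Q^\circ-Q^*)\to0$.

In steady state, the current cycle is length-biased and independent of the queue length at its start, which has the law of $Q^\circ$. The change in the queue during that cycle has bounded mean absolute value. The state of the line depends only on the current cycle. All three claims follow. ∎

### 5.3 The Lower Bound

**Lemma 3.** *Take two lines with the same rates, started empty, whose patience times are $\tau_i$ and $c\tau_i$ with $c\ge1$. They can be coupled so that every service completion epoch of the first line is one of the second, at the same station.*

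*Proof.* Give station $i$ a Poisson clock of rate $\mu_i$, shared by both lines. An admitted job reserves the first unreserved ring after its arrival, and departs at that ring. Attach the patience for station $1$ to the external arrivals, and the patience for station $i+1$ to the rings of clock $i$. By memorylessness, each line has the correct law.

By induction on $i$, suppose that every arrival to station $i$ in the first line also occurs in the second, with at least as much patience. We show, arrival by arrival, that each ring reserved in the first line is reserved in the second. Note that at any time $t$, the reserved rings after $t$ form an initial segment of the rings after $t$.

Suppose that the first line admits a job at time $t$ and reserves ring $r$. If $r$ is already reserved in the second line, the inclusion persists. Otherwise the two lines have reserved exactly the same rings after $t$. The job then faces the same wait in the second line, so it is admitted there and also reserves $r$. Admissions in the second line alone preserve the inclusion. ∎

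**Proof of Theorem 1.** Let $\mathbb P^c$ be the law of the line when $\lambda,\mu_1,\dots,\mu_k$ are multiplied by $c$ and patience is unchanged. After the time change $t\mapsto ct$, this line has the original rates and patience times $c\tau_i$.

*Part (a).* For $c<1$, Lemma 3 shows that this line is stable and has throughput $\gamma(c)\le c\gamma$.

Describe a cycle by three kinds of data: the admission epochs at station $1$ in $(0,T]$, the service times of admitted jobs, and the admission decisions at later stations. Jobs rejected at station $1$ are not recorded. Admissions at station $1$ have intensity $\lambda\bar G(V_1(t-))$, where $\bar G(v)=\mathbb P(\tau_1\ge v)$. Given the recorded times, the probabilities of later admission decisions do not involve the rates.

Let $N^{(i)}$ be the number of services at station $i$ in the cycle, and $B^{(i)}$ their total duration. There are $N^{(1)}$ admission epochs in $(0,T]$, counting the one at $T$. The likelihood ratio of $\mathbb P^c$ to $\mathbb P$ on a cycle is therefore
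$$\mathcal L_c=c^{K}e^{-(c-1)\Lambda},$$
where
$$K=N^{(1)}+\sum_{i=1}^kN^{(i)},\qquad \Lambda=\lambda\int_0^T\bar G(V_1(t))\,dt+\sum_{i=1}^k\mu_iB^{(i)} .$$
We have $\Lambda\le(\lambda+\sum_i\mu_i)T$, and $K$ is at most $k+1$ times the number of external arrivals. So Lemma 1 justifies differentiating under the expectation near $c=1$.

For $c\le1$ we have $\mathbb E\mathcal L_c=1$. Taking two left derivatives at $c=1$ gives
$$\mathbb E(K-\Lambda)^2=\mathbb EK=w\,\mathbb EN ,$$
where the last equality is the renewal-reward theorem. Also,
$$\mathbb E[(N-\gamma T)\mathcal L_c]=(\gamma(c)-\gamma)\,\mathbb E[T\mathcal L_c]\le(c-1)\gamma\,\mathbb E[T\mathcal L_c].$$
The left side vanishes at $c=1$. Dividing by $c-1<0$ and letting $c\uparrow1$ gives
$$\mathbb E[(N-\gamma T)(K-\Lambda)]\ge\gamma\,\mathbb ET=\mathbb EN .$$
By Cauchy–Schwarz, $(d\,\mathbb EN)(w\,\mathbb EN)\ge(\mathbb EN)^2$. Thus $d\ge1/w$. The bound $w\le1+k/s$ follows from $\gamma_i\le\lambda$.

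*Part (b).* Start the line empty. Let $N(t)$ count its output and $S(t)$ the potential services at the final queue. Let $\tilde{\mathbb P}$ use the speed $c=e^{z/m}$ in the line and the rate $\mu e^{-z}$ at the final server.

Put $\beta=c\gamma-\mu e^{-z}$. This is the derivative of the strictly convex function $x\mapsto m\gamma(e^{x/m}-1)-\mu(1-e^{-x})$ at its positive root, so $\beta>0$. Fix $\eta>0$ and let $t=(1+\eta)n/\beta$. By Lemma 3,
$$\tilde{\mathbb P}(N(t)-S(t)\ge n)\to1 .$$

This event is determined by $S$ and the external arrivals in $[0,t]$, each marked with $k$ service times and $k$ patience times. For these data, $t^{-1}\log(d\tilde{\mathbb P}/d\mathbb P)$ converges in $\tilde{\mathbb P}$-probability to
$$(k+1)\lambda(c\log c-c+1)+\mu(1-e^{-z}-ze^{-z})=z\beta ,$$
where we used $(k+1)\lambda=m\gamma$. Hence the event has $\mathbb P$-probability at least $e^{-(1+\eta)zn-o(n)}$.

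The stationary line is empty at time $0$ with positive probability, and $Q(t)\ge N(t)-S(t)$. Letting $\eta\downarrow0$ completes the proof. ∎

### 5.4 The Matching Construction

**Lemma 4.** *Let $L$ be a stable line with throughput $\gamma$ and dispersion $d$, and let $q_0\in(0,1/2)$. There is a stable extension of $L$ by one station, whose patience takes one finite value and the value $\infty$, with throughput $\gamma'$ and dispersion $d'$ satisfying*
$$\gamma'\ge(1-q_0)\gamma,\qquad d'\le\frac d{1+d}+2q_0 .$$

*Proof.* At the new station, a job is *impatient* with probability $q\in[0,q_0]$ and then has patience $a>0$. All other jobs have infinite patience. The service rate is
$$\mu'=(1-q)\gamma+\delta,\qquad 0<\delta\le q_0\gamma/2 .$$
The extension is stable, $\gamma'\ge(1-q)\gamma$, and $\gamma/2\le\mu'\le2\gamma$.

In cycle $j$ of $L$, let $A_j$ be the number of infinitely patient jobs, $J_j$ the number of impatient jobs admitted, and $I_j$ the idle time of the new server. Write $A,J,I,T'$ for the sums of $A_j,J_j,I_j,T_j$ over $j\le\nu$.

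Constants $C$ depend only on $L$ and $q_0$, while constants $C_a$ may also depend on $a$. We evaluate $p(b)$ in (1) at the slowest rate $\gamma/2$, so that it does not depend on $(q,a,\delta)$. By (1), the expected number of indices $0\le j<\nu$ with $W_j\le b$ is at most $1/p(b)$.

#### Part 1: Time Spent Near Zero

Fix $\alpha\in(0,\lambda)$ with $\mathbb E[(1+N_1+T_1)^2e^{2\alpha T_1}]<\infty$. From $W_0=v$, the server can idle only if $T_1>v$. It can admit an impatient job only if $T_1\ge v-a$. Therefore
$$\mathbb E_v[I_1+I_1^2]\le Ce^{-2\alpha v},\qquad \mathbb E_v[J_1+J_1^2]\le Ce^{2\alpha a}e^{-2\alpha v}. \tag{2}$$

Let $\xi=H_1^\infty-T_1$, which has negative mean. The $\mathrm{Exp}(\lambda)$ idle period of $L$ is independent of the rest of $\xi$. Applying Jensen's inequality to that rest gives
$$\mathbb Ee^{-\alpha\xi}\ge e^{-\alpha/\lambda}\frac{\lambda}{\lambda-\alpha}=:1+2c_0>1 .$$
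Since $e^{-\alpha\xi}\le e^{\alpha T_1}$, there is a $v_0$, depending only on $L$, such that $\mathbb E[e^{-\alpha\xi};T_1\le v]\ge1+c_0$ for $v\ge v_0$.

On $\{T_1\le v\}$ we have $v+\xi\ge0$. If also $J_1=0$, then $W_1=v+\xi$. Thus
$$\mathbb E_ve^{-\alpha W_1}-e^{-\alpha v}\ge c_0e^{-\alpha v}-\mathbb E_vJ_1\qquad(v\ge v_0).$$
For $v<v_0$ the left side is at least $-1$. The total change in $e^{-\alpha W_j}$ up to time $\nu$ is at most $1$. Summing along the chain therefore gives
$$\mathbb E_v\sum_{j=0}^{\nu-1}e^{-\alpha W_j}\le C(1+\mathbb E_vJ).$$
Splitting the visits at an arbitrary level $b$, we obtain
$$R(v):=\mathbb E_v\sum_{j=0}^{\nu-1}e^{-2\alpha W_j}\le\frac1{p(b)}+Ce^{-\alpha b}(1+\mathbb E_vJ). \tag{3}$$
All these quantities are finite by Lemma 1.

#### Part 2: Second Moments

By (2), $\mathbb E_vJ\le Ce^{2\alpha a}R(v)$. For $b$ large enough, depending on $a$, the term containing $\mathbb E_vJ$ in (3) is at most $R(v)/2$. Hence $\sup_vR(v)\le C_a$.

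By (2) again, $\mathbb E_v\sum_{j\le\nu}(I_j+J_j)$ and $\mathbb E_v\sum_{j\le\nu}(I_j+J_j)^2$ are at most $C_a$, uniformly in $v$. Expand the square of the first sum and apply the Markov property to the cross terms. This gives
$$\mathbb E_0(I+J)^2\le C_a, \tag{4}$$
uniformly in $q$ and $\delta$.

#### Part 3: Choosing the Weights

We show that $a$ can be fixed so that, for every $\delta$, some $q\in[0,q_0]$ satisfies
$$\mathbb E_0J=d\,\mu'\,\mathbb E_0I . \tag{5}$$

First take $q=q_0$, so that $\mu'\le(1-q_0/2)\gamma$. The random walk $\sum_j(H_j-T_j)$ then has positive drift. By comparison with the largest permitted $\mu'$, it stays positive forever with probability at least some $p_1>0$ independent of $\delta$.

For large $n$, with probability at least $1-p_1/4$, the first $n$ cycles bring at least $nq_0/2$ impatient jobs. Given $n$, for all large $a$ we have $H_1+\dots+H_n\le a$ with probability at least $1-p_1/4$, uniformly in $\delta$. When all three events occur, every job in these cycles is admitted and $\nu>n$. So $\mathbb E_0J\ge p_1nq_0/4$. It follows that $\mathbb E_0J\to\infty$ as $a\to\infty$, uniformly in $\delta$.

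On the other hand, (2) and (3) give, for every $b$,
$$\mathbb E_0I\le C/p(b)+Ce^{-\alpha b}(1+\mathbb E_0J),$$
with $C$ independent of $a$. Hence $\mathbb E_0I/\mathbb E_0J\to0$ as $a\to\infty$, uniformly in $\delta$. Fix $a$ so that the left side of (5) exceeds the right side at $q=q_0$ for every $\delta$. At $q=0$ the left side is zero.

Both sides are continuous in $q$. To see this, call a job impatient when an attached uniform variable is below $q$, and write service times as unit exponentials divided by $\mu'$. For a given $q$, almost surely no uniform variable equals $q$, no wait equals $a$, and the server does not empty exactly at a cycle boundary. Thus $I$ and $J$ are almost surely continuous at $q$. They are uniformly integrable by (4). The intermediate value theorem now gives (5).

#### Part 4: The Dispersion

All expectations now refer to $W_0=0$. Let $N'=A+J$ be the output of the extended line in one cycle. Define
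$$\Phi=\sum_{j\le\nu}\Phi_j,\quad \Phi_j=A_j-(1-q)\gamma T_j,\qquad \Psi=\sum_{j\le\nu}\Psi_j,$$
where $\Psi_j$ is the sum of $\mu'\times(\text{service time})-1$ over the jobs admitted in cycle $j$. Counting first jobs and then busy time gives
$$N'=(1-q)\gamma T'+\Phi+J,\qquad N'=\mu'T'-\Psi-\mu'I. \tag{6}$$

The $\Phi_j$ are independent and centered, with
$$\mathbb E\Phi_j^2=\big((1-q)d+q\big)\mathbb EA_j\le(d+q_0)\,\mathbb EA_j .$$
A job's admission does not depend on its own service time. So, given the past and the input of cycle $j$, including patience times, $\Psi_j$ has mean zero. Its conditional second moment is the expected number of admissions. In particular, $\Phi_j\Psi_j$ has mean zero given the past. Optional stopping yields $\mathbb E\Phi=\mathbb E\Psi=0$ and
$$\mathbb E(\Phi-d\Psi)^2\le(d+q_0)\,\mathbb EA+d^2\,\mathbb EN'\le(d+d^2+q_0)\,\mathbb EN'.$$

Add $d$ times the second identity in (6) to the first. By (5), the terms other than $N'$ and $T'$ have total mean zero, which identifies the coefficient of $T'$. We get
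$$(1+d)(N'-\gamma'T')=\Phi-d\Psi+(J-d\mu'I).$$
By (4) and the triangle inequality in $L^2$,
$$(1+d)\sqrt{d'}\le\sqrt{d+d^2+q_0}+\sqrt{C_a/\mathbb EN'} .$$

It remains to show that $\mathbb EN'\to\infty$ as $\delta\downarrow0$. By (6), $\mu'\,\mathbb EI=(\mu'-\gamma')\,\mathbb ET'\le\delta\,\mathbb ET'$. Also $\mathbb EI\ge1/\lambda$, because the cycle ends with an idle period of the whole line. Hence $\mathbb EN'=\gamma'\,\mathbb ET'\ge\gamma^2/(4\lambda\delta)$. Taking $\delta$ small proves the lemma. ∎

**Proof of Theorem 2.** The lower bound is Theorem 1(a).

For the upper bound, start from the line with no stations, which has $d=1$, and apply Lemma 4 a total of $k$ times. The map $d\mapsto d/(1+d)$ is increasing and $1$-Lipschitz, and it sends $1/i$ to $1/(i+1)$. The resulting line has dispersion at most $1/(k+1)+2kq_0$ and delivered fraction at least $(1-q_0)^k$. Let $q_0\downarrow0$. ∎

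### 5.5 A Variance Formula for Exponential Patience

With exponential patience, we keep each job in its queue until it abandons. The vector $Y$ of queue lengths is then an ergodic Markov chain on $\mathbb N_0^k$, with abandonment rate $\theta_i(y_i-1)^+$ at station $i$. Let $\pi$ be its stationary law. The final queue has an infinite-phase Markovian arrival process in the sense of [1], with phase $Y$.

Couple the chains started from $y$ and $y+e_i$ by common clocks. They differ by one *extra job*, the usual second-class customer. At station $l$, the extra job is lost at rate $\theta_l$ while the smaller chain has a job there. Otherwise it moves on at rate $\mu_l$. It is therefore lost or delivered in finite time. Let $u_i(y)$ be the probability that it is delivered.

It follows that $h(y)=\lim_{t\to\infty}(\mathbb E_yN(t)-\mathbb E_0N(t))$ exists and satisfies $h(y+e_i)-h(y)=u_i(y)$. For a transition $\omega$ from $y$ to $y'$, with rate $r(\omega)$, put
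$$\Delta(\omega)=\mathbb 1\{\omega\text{ delivers a job}\}+h(y')-h(y).$$
With the convention $u_{k+1}=1$, this equals:

- $u_1(y)$ for an arrival;
- $u_{i+1}(y-e_i)-u_i(y-e_i)$ for a service at station $i$;
- $-u_i(y-e_i)$ for an abandonment at station $i$.

In particular, $|\Delta|\le1$.

**Lemma 5.** *For a line with exponential patience,*
$$\gamma d=\sum_y\pi(y)\sum_{\omega\text{ from }y}r(\omega)\Delta(\omega)^2 .$$

*Proof.* The Markov property gives $\mathbb E_yN(t+t')=\mathbb E_yN(t)+\mathbb E_y\mathbb E_{Y(t)}N(t')$. Subtract $\mathbb E_0N(t')$ and let $t'\to\infty$. The coupling bounds $|\mathbb E_xN(t')-\mathbb E_0N(t')|$ by $\sum_ix_i$, so dominated convergence and ergodicity give
$$h(y)+\gamma t=\mathbb E_y[N(t)+h(Y(t))].$$
Thus $N(t)-\gamma t+h(Y(t))$ is a martingale with jumps $\Delta$. Its increment over a cycle is $N-\gamma T$. So $\mathbb E(N-\gamma T)^2$ is the expected sum of $\Delta^2$ over a cycle. Dividing by $\mathbb ET$ gives the formula. ∎

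### 5.6 The Construction with Exponential Patience

**Lemma 6.** *Let $L$ be a line with exponential patience, throughput $\gamma$ and dispersion $d\le1$. There is a sequence of extensions of $L$ by one station with exponential patience whose throughputs tend to $\gamma$ and whose dispersions tend to a limit of at most $d(2+d)/(2+2d)$.*

*Proof.* Rescale time so that $\gamma=1$. Put $\beta=(1+d)/2$ and fix $\eta>0$. The $n$th new station has service rate $1+\beta/n$, abandonment rate $\beta\eta/n^2$, and queue length $X_n$.

#### Part 1: Process Limit

Start from $Y(0)=y$ and $X_n(0)=x_n$, where $x_n/n\to x$. Let $Z_n(t)=X_n(n^2t)/n$. Let $n\ell_n(t)$ count the unused rings of the new service clock by time $n^2t$. Then
$$Z_n(t)=Z_n(0)+B_n(t)-\beta\int_0^t(1+\eta Z_n(r))\,dr+\ell_n(t).$$
Here $B_n$ collects the centered input, the centered service clock, the abandonment martingale, and an error of order $t/n$.

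By the functional central limit theorem for regenerative processes [17], the centered input converges to a Brownian motion with variance parameter $d$. The theorem applies because the cycle length and cycle output have finite second moments. The independent service clock contributes variance $1$.

The process $Z_n$ is stochastically bounded on compact time intervals, by comparison with the queue without abandonment. So the scaled abandonment martingale has quadratic variation of order $1/n$, and it vanishes in the limit.

The pair $(Z_n,\ell_n)$ depends continuously on $Z_n(0)+B_n$, by the Lipschitz property of the reflection map and Gronwall's inequality. Hence $(Z_n,\ell_n)$ converges in law to the reflected diffusion and regulator defined by
$$dZ(t)=-\beta(1+\eta Z(t))\,dt+\sqrt{2\beta}\,dB(t)+d\ell(t).$$
This diffusion has a unique invariant law, with density proportional to $e^{-x-\eta x^2/2}$ on $[0,\infty)$. Let $Z_*$ have this law.

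#### Part 2: Stationary Limit

In steady state, $X_n$ is stochastically smaller than the queue without abandonment. Lemma 2 therefore gives $\mathbb EX_n=O(n)$. So the abandonment flow is $O(1/n)$, and the throughput tends to $1$. Also, $X_n/n$ is tight, and by Part 1 every limit law is invariant for $Z$. Thus $X_n/n\Rightarrow Z_*$.

For fixed $t$, the difference $(X_n(t)-X_n(0))/n$ tends to zero in probability. So, for bounded Lipschitz $F$,
$$\mathbb E\big[F(X_n/n)\,\mathbb 1\{Y=y\}\big]=\mathbb E\big[F(X_n(0)/n)\,\mathbb P_{Y(0)}(Y(t)=y)\big]+o(1).$$
The law of the process $Y$ does not depend on $n$. Letting $n\to\infty$ and then $t\to\infty$ shows that $Y$ and $X_n/n$ are asymptotically independent.

#### Part 3: Survival of an Extra Job

Use the initial conditions of Part 1. An extra job at the new station is delivered at the first unused ring, unless it is lost earlier. Until that ring it is lost at rate $\beta\eta/n^2$, except during a total time of bounded mean in which $X_n=0$.

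Let $T_0$ be the first zero of $Z$. Then $Z>0$ before $T_0$, and $\ell>0$ immediately after $T_0$. So the time of the first unused ring, divided by $n^2$, converges in law to $T_0$. The delivery probability therefore tends to
$$g(x)=\mathbb E_xe^{-\beta\eta T_0}=\mathbb Ee^{-\eta xZ_*}.$$
For the second equality, note that the last expression is proportional to $e^{x+\eta x^2/2}\int_x^\infty e^{-r-\eta r^2/2}\,dr$. It is bounded, equals $1$ at zero, and solves $g''-(1+\eta x)g'=\eta g$. Itô's formula then identifies it with the first expression.

Now place the extra job at station $i$ of $L$. It reaches the new station with probability $u_i(y)$. The joint law of the time and the phase at that moment does not depend on $n$, and $X_n/n$ changes by $o(1)$ in probability in the meantime. Its delivery probability thus tends to $u_i(y)g(x)$.

Consequently, for a transition $\omega$ of $L$, the value of $\Delta$ in the extended line tends to $\Delta(\omega)g(x)$. For a service at the new station it tends to $1-g(x)$.

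Apply Lemma 5 to the extended line. We have $|\Delta|\le1$, the total transition rate of $L$ is $\pi$-integrable, and the new abandonment flow vanishes. By Part 2, the dispersions converge to
$$d'=d\,\mathbb Eg(Z_*)^2+\mathbb E(1-g(Z_*))^2 . \tag{7}$$

#### Part 4: Choosing $\eta$

Let $D=1-g(Z_*)$. The function $1-g$ is increasing and concave, and it vanishes at zero. The density of $Z_*$ is log-concave, so its cumulative hazard is convex. Hence $D=\phi(E)$, where $E$ is a unit exponential and $\phi$ is increasing and concave with $\phi(0)=0$. It follows that
$$(\mathbb ED)^2=\int_0^\infty e^{-t}\int_0^t\phi'(r)\phi'(t-r)\,dr\,dt\ge\int_0^\infty e^{-t}\phi(t)\phi'(t)\,dt=\tfrac12\mathbb ED^2 .$$
Substituting into (7) gives
$$d'\le d-2d\,\mathbb ED+2(1+d)(\mathbb ED)^2 .$$

We have $\mathbb ED=1-\mathbb Ee^{-\eta Z_*Z_*'}$, where $Z_*'$ is an independent copy of $Z_*$. This is continuous in $\eta$ and tends to $0$ as $\eta\downarrow0$. As $\eta\to\infty$, the variable $\sqrt\eta Z_*$ becomes half-normal, so
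$$\mathbb ED\to1-\frac2\pi\int_0^\infty\!\!\int_0^\infty e^{-(x+r)^2/2}\,dx\,dr=1-\frac2\pi>\frac14 .$$
Since $d\le1$, we can choose $\eta$ with $\mathbb ED=d/(2+2d)$. This gives $d'\le d(2+d)/(2+2d)$. ∎

**Proof of Theorem 3.** The lower bound is Theorem 1(a).

The map $d\mapsto d(2+d)/(2+2d)$ is continuous and increasing, and is at most $3/4$ on $(0,1]$. Start from the line with no stations and apply Lemma 6 a total of $k$ times, taking $n$ large at each step. This gives lines with delivered fraction arbitrarily close to $1$ and dispersion at most $d_k$ plus an arbitrarily small error.

Finally,
$$\frac1{d_{i+1}}-\frac1{d_i}=\frac1{2+d_i}.$$
These increments are at least $1/3$, so $d_k\le3/(k+3)$. They therefore tend to $1/2$, so $kd_k\to2$. ∎

## 6 Numerical Values

The table evaluates Theorems 2 and 3, rounded to three decimals. Both rows concern lines that lose a vanishing fraction of their jobs.

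| Upstream stations $k$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Optimal $M$, arbitrary patience | 0.750 | 0.667 | 0.625 | 0.583 | 0.545 |
| Upper bound on optimal $M$, exponential patience | 0.875 | 0.795 | 0.740 | 0.672 | 0.598 |

Three stations with exponential patience already go below $3/4$. No single station can do so, whatever its patience distribution or loss.

These values describe the limit in which the line is fixed first and $\varepsilon\to0$ afterwards. Our constructions run the upstream stations near critical load. Their queues are long, although they do not grow with $1/\varepsilon$. We do not claim a reduction in total delay at moderate loads.

## 7 Conclusion

For Poisson arrivals and exponential servers, we have found the smallest heavy-traffic constant that $k$ stages of abandonment can produce with vanishing loss. It is the constant of Erlang-$(k+1)$ arrivals. Exponential patience achieves the same order of convergence to the deterministic value $1/2$.

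Two questions remain open. First, for $k\ge2$ our lower bound weakens when many jobs are lost after the first station. We expect that $M\ge\frac12+\frac1{2(k+1)}$ holds for every stable line, but have proved this only for $k=1$. Second, for exponential patience and vanishing loss, the least dispersion lies between $(1+o(1))/k$ and $(2+o(1))/k$, and the correct constant is unknown.

## References

1. C. Curtis, I. Grosof and S. Iravani. Tandem queues with hybrid abandonment in heavy traffic. arXiv:2610.12716, 2026.
2. P. J. Burke. The output of a queuing system. *Operations Research* 4, 1956.
3. G. Falin and A. Falin. Heavy traffic analysis of M/G/1 type queueing systems with Markov-modulated arrivals. *Top* 7, 1999.
4. D. Hurtado-Lange and I. Grosof. Markov modulated JSQ in heavy traffic via the Poisson equation. arXiv:2603.00387, 2026.
5. A. R. Ward and P. W. Glynn. A diffusion approximation for a Markovian queue with reneging. *Queueing Systems* 43, 2003.
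6. I. Grosof, Y. Hong and M. Harchol-Balter. Analysis of Markovian arrivals and service with applications to intermittent overload. arXiv:2405.04102, 2024.
7. Y. Nazarathy and G. Weiss. The asymptotic variance rate of the output process of finite capacity birth-death queues. *Queueing Systems* 59, 2008.
8. A. Al Hanbali, M. Mandjes, Y. Nazarathy and W. Whitt. The asymptotic variance of departures in critically loaded queues. *Advances in Applied Probability* 43, 2011.
9. D. J. Daley, J. S. H. van Leeuwaarden and Y. Nazarathy. BRAVO for many-server QED systems with finite buffers. *Advances in Applied Probability* 47, 2015.
10. D. J. Daley, Y. Nazarathy and J. Wang. Second order properties of thinned counts in finite birth–death processes. arXiv:2505.20174, 2025.
11. W. You. Robust queueing for single-server queues with abandonment. arXiv:2603.00982, 2026.
12. D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models* 3, 1987.
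13. J. P. Garrahan. Simple bounds on fluctuations and uncertainty relations for first-passage times of counting observables. *Physical Review E* 95, 2017.
14. I. Di Terlizzi and M. Baiesi. Kinetic uncertainty relation. *Journal of Physics A* 52, 2019.
15. P. P. Bhattacharya and A. Ephremides. Stochastic monotonicity properties of multiserver queues with impatient customers. *Journal of Applied Probability* 28, 1991.
16. S. Asmussen. *Applied Probability and Queues*, 2nd edition. Springer, 2003.
17. P. W. Glynn and W. Whitt. Limit theorems for cumulative processes. *Stochastic Processes and their Applications* 47, 1993.
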